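# The Dimension of Nearly Isometric Embeddings of Jensen–Shannon, χ² and Total Variation Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable learning with information theoretic kernels begins by replacing each value of a density or histogram with a short vector, so that a divergence becomes a squared Euclidean distance. Sutherland et al. (2016) build this vector from $M$ random frequencies, with error of order $M^{-1/2}$. We ask how short it can be if every divergence must be preserved to relative error $\varepsilon$.

For the Jensen–Shannon and symmetric $\chi^2$ divergences on nonnegative vectors with $k$ coordinates, the least dimension is $(1+o(1))\,k\log^2(1/\varepsilon)/\pi^2$ as $\varepsilon\to0$, uniformly in $k$. The upper bound uses the same features with explicit frequencies and weights. The lower bound holds for all maps, including those that mix coordinates. On the probability simplex it holds with $k-1$ in place of $k$. We also find how the dimension depends on the range of the values. For total variation, one coordinate needs $\Theta(\varepsilon^{-2/3})$ features, which improves on the $O(1/\varepsilon)$ given by Kahane's quasi-helices.

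## Introduction

Kernels of the form $\exp(-d^2(p,q)/2\sigma^2)$, with $d^2$ a divergence, are a standard way to learn from inputs that are distributions. To use them on large datasets, one needs explicit features in place of a Gram matrix. Sutherland et al. (2016) obtain such features in three steps. They apply a map $\phi:\mathbb R_+\to\mathbb R^{2M}$ to each value of a density, project the resulting functions onto a finite basis, and take random Fourier features.

Only the first step depends on the divergence, and its dimension multiplies the cost of the other two. Their map consists of the powers $x^{1/2+i\lambda}$ at $M$ independent random frequencies. Their analysis asks for $M$ of order $\varepsilon^{-2}$ to approximate $d^2$ within $\varepsilon$, while their experiments use $M=5$. This leaves open how small $M$ can be, and whether some other kind of map does better.

We study these questions for relative error, which controls the kernel at all bandwidths at once. Write $L=\log(1/\varepsilon)$. For Jensen–Shannon (JS) and $\chi^2$, we show that $M=(1+o(1))L^2/(2\pi^2)$ well-placed frequencies serve all pairs of densities. When the values are unrestricted, no Euclidean embedding uses asymptotically fewer dimensions per coordinate, even if it treats many coordinates jointly. Thus the features of Sutherland et al., with their frequencies and weights redesigned, are optimal down to the leading constant.

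Total variation (TV) behaves differently. No finite set of frequencies gives relative error below 1. A different map achieves error $O(n^{-3/2})$ with $n$ features for one coordinate, and we show that this order is optimal.

Our results concern this first step. The lower bounds are for embeddings of a whole box or simplex. They do not apply to a fixed finite dataset or a fixed Hölder ball.

## Related Work

**Explicit feature maps.** The spectral representation of homogeneous Hilbertian metrics is due to Fuglede (2005). Vedaldi and Zisserman (2012) discretize it on an equally spaced grid. This is a trapezoidal rule, and the usual estimates (Trefethen and Weideman 2014) lead to about $2L^2/\pi^2$ features for JS and $\chi^2$. The order $L^2$ of our upper bound is therefore not new. Our contributions for these divergences are the optimal constant, the dependence on the range, and the matching lower bound.

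Chum (2015) selects unequally spaced frequencies by numerical optimization. Li, Lebanon, and Sminchisescu (2012) give a geometrically convergent series for the $\chi^2$ kernel. Abdullah et al. (2015) embed the $k$-bin simplex under JS or $\chi^2$ into $O(k^2\varepsilon^{-1}\log(k/\varepsilon))$ dimensions with additive error $\varepsilon$, and obtain relative error for finite sets of points. We show that the answer to their additive problem is $\Theta(kL^2)$.

**Helices.** The curve with squared distances $|x-y|$ is Wiener's helix. Kahane (1981) approximated it in $\mathbb R^n$ with relative error $O(1/n)$, the best bound we know of. Talagrand (1992) treated other exponents. The rate $n^{-3/2}$ is familiar from related additive problems on Kolmogorov widths (Gluskin 1974). Our task is to attain it at every location and scale simultaneously.

**Techniques.** Clustered nodes and Blaschke products are classical tools for proving root-exponential rates (Newman 1964; Andersson 1980). Trefethen, Nakatsukasa, and Weideman (2021) explain why tapering the node density saves a factor of two. Our lower bound isolates the first Hermite level of an embedding with a polynomial inequality, in the manner of Pisier (1980). The TV construction finds nearly orthogonal vectors by the Gaussian measure argument of Gluskin (1989).

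## Embedding Divergences with Few Features

### Homogeneous Distances

For $x,y\in\mathbb R_+^k$ let $d^2(x,y)=\sum_i\kappa(x_i,y_i)$. For densities let $d^2(p,q)=\int\kappa(p,q)$. Table 1 lists the functions $\kappa$ that we consider.

| Name | $\kappa(x,y)$ | Least dimension for $[0,\infty)$ |
|---|---|---|
| Squared Hellinger | $\frac12(\sqrt x-\sqrt y)^2$ | $1$ |
| JS | $\frac x2\log\frac{2x}{x+y}+\frac y2\log\frac{2y}{x+y}$ | $L^2/\pi^2+O(L\log L)$ |
| $\chi^2$ | $(x-y)^2/(x+y)$ | $L^2/\pi^2+O(L\log L)$ |
| TV | $\lvert x-y\rvert$ | $\Theta(\varepsilon^{-2/3})$ |

*Table 1: Features needed for one coordinate at relative error $\varepsilon=e^{-L}$.*

A map $\Phi:\mathcal X\to\mathbb R^n$ has **relative error** $\varepsilon$ if
$$\big|\,\|\Phi(x)-\Phi(y)\|^2-d^2(x,y)\big|\le\varepsilon\, d^2(x,y)\qquad\text{for all }x,y\in\mathcal X. \tag{1}$$
It has **additive error** $\varepsilon$ if the left side is at most $\varepsilon$. Let $n(\mathcal X,\varepsilon)$ and $n_{\rm add}(\mathcal X,\varepsilon)$ be the least dimensions for which such maps exist. Nothing else is assumed about $\Phi$.

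Each $\kappa$ is homogeneous of degree one. A range of values $[\rho_*,\rho^*]$ therefore matters only through $T=\log(\rho^*/\rho_*)$. We write $I_T=[e^{-T/2},e^{T/2}]$ and $I_\infty=[0,\infty)$.

For JS and $\chi^2$,
$$\kappa(x,y)=\int_0^\infty\big|x^{1/2+i\lambda}-y^{1/2+i\lambda}\big|^2\,w(\lambda)\,d\lambda, \tag{2}$$
where
$$w_{\rm JS}(\lambda)=\frac{\operatorname{sech}\pi\lambda}{1+4\lambda^2},\qquad w_{\chi^2}(\lambda)=2\operatorname{sech}\pi\lambda$$
(Vedaldi and Zisserman 2012; Abdullah et al. 2015). The table in Sutherland et al. prints $1+\lambda^2$ where $1+4\lambda^2$ is needed.

### Choosing the Frequencies

We replace the integral in (2) with a weighted sum, which gives the map
$$\phi(x)=\big(\sqrt{\mu_j}\,x^{1/2+i\lambda_j}\big)_{j=1}^M\in\mathbb C^M\cong\mathbb R^{2M}. \tag{3}$$
With random frequencies and equal weights, this is the map of Sutherland et al. up to an isometry.

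Since $w$ decays like $e^{-\pi\lambda}$, high frequencies can be spaced more coarsely. Fix an accuracy parameter $\Lambda\ge3$ and a range $T\in(0,\infty]$. Let $g$ be the standard normal density, and put
$$h(\lambda)=\min\{T,\;2(\Lambda-\pi|\lambda|)_+\},\qquad H=h*g .$$
With $y_0=\frac12$ and $y_j=j-\frac12$ for $j\ge1$, define the increasing odd function
$$\theta(\lambda)=13\lambda+\int_0^\lambda H(s)\,ds+2\sum_{j=0}^{\lceil\Lambda\rceil}\arctan\frac{\lambda}{y_j}.$$
The frequencies and weights are given by
$$\theta(\lambda_j)=(2j-1)\pi,\qquad \mu_j=\frac{2\pi\,w(\lambda_j)}{\theta'(\lambda_j)}, \tag{4}$$
and we keep those with $0<\lambda_j\le\Lambda/\pi$.

### Embedding Total Variation

Any map of the form (3) is smooth on $(0,\infty)$. Hence $\|\phi(x)-\phi(y)\|^2/|x-y|\to0$ as $y\to x>0$, and (1) fails for TV whenever $\varepsilon<1$.

We start instead from the exact embedding $x\mapsto\mathbf 1_{[0,x]}\in L_2(\mathbb R)$. Let $(e_I)$ be the orthonormal Haar basis, indexed by dyadic intervals. Set
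$$\phi(x)=\sum_I\langle\mathbf 1_{[0,x]},e_I\rangle\,v_I \tag{5}$$
for unit vectors $v_I\in\mathbb R^n$. The appendix shows that the $v_I$ can be made exactly orthogonal for intervals close in position and scale, with controlled inner products otherwise.

### Summary and Complexity

For JS and $\chi^2$, the procedure is:

1. Solve the $M$ monotone scalar equations (4). This is done once, independently of the data.
2. Map each density $p$ to $\psi(p)=\phi\circ p$, at a cost of $O(M)$ operations per value.

If $\phi$ has relative error $\varepsilon\le\frac12$ on the range of the densities, then integrating (1) shows that $\psi$ does too. Since $\varepsilon u e^{-(1-\varepsilon)u}\le\varepsilon$ for $u\ge0$, we get
$$\Big|e^{-\|\psi(p)-\psi(q)\|^2/2\sigma^2}-e^{-d^2(p,q)/2\sigma^2}\Big|\le\varepsilon$$
for all such $p,q$ and all $\sigma$. The projection and random Fourier steps can then be applied as before, and add their own errors.

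Conversely, suppose $\rho_*<1<\rho^*$ and that $p\mapsto\phi\circ p$ has relative error $\varepsilon$ on all step densities with values in $[\rho_*,\rho^*]$. Then so does $\phi$ on that interval. To see this, compare two densities that exchange the values $x$ and $y$ on two small sets of equal measure and agree elsewhere.

## Theory

Let $L=\log(1/\varepsilon)$ and $T_*=\min(T,2L)$, and define
$$F(L,T)=\frac{LT_*-T_*^2/4}{\pi^2}.$$
In particular, $F=L^2/\pi^2$ when $T\ge2L$. The letters $c$, $C$ and $\varepsilon_0$ denote positive absolute constants.

**Theorem 1.** *For JS and $\chi^2$, all $0<\varepsilon\le\varepsilon_0$, all $T\in(0,\infty]$ and all $k\ge1$,*
$$F(L,T)-2T_*\log L-3\;\le\;\frac{n(I_T^k,\varepsilon)}{k}\;\le\;F(L,T)+T_*\log L+4L .$$
*The upper bound is achieved by applying (3)–(4), with $\Lambda=L+4\log L$, to each coordinate.*

Because $F\ge LT_*/(2\pi^2)$, the ratio of the two bounds tends to 1 whenever $L$ and $T$ both tend to infinity. For a fixed finite range, the dimension per coordinate is of order $L$. The leading term grows with the range until $\rho^*/\rho_*=\varepsilon^{-2}$, and is constant after that.

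Next let $\Delta_k$ be the set of probability vectors with $k$ entries.

**Theorem 2.** *For JS and $\chi^2$, all $0<\varepsilon\le\varepsilon_0$ and all $k\ge2$,*
$$(k-1)\Big(\frac{L^2}{\pi^2}-CL\log L\Big)\le n(\Delta_k,\varepsilon)\le k\Big(\frac{L^2}{\pi^2}+CL\log L\Big).$$
*The same bounds hold for $n_{\rm add}(\Delta_k,\varepsilon)$ if $k-1\ge1/\varepsilon$. For smaller $k$, they hold for $n_{\rm add}$ with the lower bound halved.*

So for histograms with many bins, accepting additive error saves nothing to leading order.

**Theorem 3.** *For TV, all $0<\varepsilon\le\frac12$, all $T\in(0,\infty]$ and all $k\ge1$,*
$$c\,\max\big\{(k/\varepsilon)^{2/3},\;k(\varepsilon L)^{-1/2}\big\}\le n(I_T^k,\varepsilon)\le Ck\,\varepsilon^{-2/3}.$$
*In particular, the dimension is $\Theta(\varepsilon^{-2/3})$ for each fixed $k$.*

The main difficulty in the lower bounds is uniformity in $k$. An entrywise comparison of Gram matrices loses its force for large $k$, because many nearly orthogonal vectors fit in few dimensions. We instead evaluate the embedding on correlated random inputs and differentiate in the correlation. The resulting error grows only linearly in $k$. Full proofs are in the appendix.

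## Discussion

For JS and $\chi^2$, the accuracy of the first step of Sutherland et al. can be improved from order $M^{-1/2}$ to $\exp(-(\pi+o(1))\sqrt{2M})$. On an unrestricted range, no map into $\mathbb R^{2M}$ has a better constant in that exponent. For TV, the best relative error on one coordinate is of order $n^{-3/2}$, and it requires different features.

Several gaps remain. We have not found the leading constant for a fixed finite range or for a simplex with a fixed number of bins. For TV, the bounds do not match as $k$ grows. We also prove only that the vectors in (5) exist, and give no efficient way to compute them.

## References

- Abdullah, A.; Kumar, R.; McGregor, A.; Vassilvitskii, S.; and Venkatasubramanian, S. 2015. Sketching, embedding, and dimensionality reduction for information spaces. arXiv:1503.05225.
- Andersson, J.-E. 1980. Optimal quadrature of $H^p$ functions. *Math. Z.* 172.
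- Chum, O. 2015. Low dimensional explicit feature maps. *ICCV*.
- Fuglede, B. 2005. Spirals in Hilbert space: with an application in information theory. *Expo. Math.* 23.
- Gluskin, E. D. 1974. On a problem concerning diameters. *Dokl. Akad. Nauk SSSR* 219.
- Gluskin, E. D. 1989. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* 64.
- Kahane, J.-P. 1981. Hélices et quasi-hélices. *Adv. Math. Suppl. Stud.* 7B.
- Li, F.; Lebanon, G.; and Sminchisescu, C. 2012. A linear approximation to the $\chi^2$ kernel with geometric convergence. arXiv:1206.4074.
- Newman, D. J. 1964. Rational approximation to $|x|$. *Michigan Math. J.* 11.
- Pisier, G. 1980. Un théorème sur les opérateurs linéaires entre espaces de Banach qui se factorisent par un espace de Hilbert. *Ann. Sci. ÉNS* 13.
- Šidák, Z. 1967. Rectangular confidence regions for the means of multivariate normal distributions. *JASA* 62.
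- Sutherland, D. J.; Oliva, J. B.; Póczos, B.; and Schneider, J. 2016. Linear-time learning on distributions with approximate kernel embeddings. *AAAI*. arXiv:1509.07553.
- Talagrand, M. 1992. Approximating a helix in finitely many dimensions. *Ann. IHP Probab. Statist.* 28.
- Trefethen, L. N.; Nakatsukasa, Y.; and Weideman, J. A. C. 2021. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numer. Math.* 147.
- Trefethen, L. N., and Weideman, J. A. C. 2014. The exponentially convergent trapezoidal rule. *SIAM Review* 56.
- Vedaldi, A., and Zisserman, A. 2012. Efficient additive kernels via explicit feature maps. *IEEE TPAMI* 34.

## Appendices

### Proof of the Upper Bound in Theorem 1

We show that (3)–(4) has relative error at most $C\Lambda^3e^{-\Lambda}$ on $I_T$, and that $2M\le F(\Lambda,T)+3\Lambda+3$.

**Setup.** Fix positive $x,x'\in I_T$; the value 0 follows by continuity. Put $t=\log(x/x')$, so that $|t|\le T$, and let
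$$q(z)=2\cosh(t/2)-2\cos(zt).$$
For real $\lambda$ we have $|x^{1/2+i\lambda}-x'^{\,1/2+i\lambda}|^2=\sqrt{xx'}\,q(\lambda)$ and $q(\lambda)\ge q(0)$. Thus $\int_0^\infty wq\ge c\,q(0)$, and it suffices to prove
$$\Big|\sum_{j=1}^M\mu_jq(\lambda_j)-\int_0^\infty wq\Big|\le C\Lambda^3e^{-\Lambda}q(0). \tag{6}$$

Define $r=r(\lambda)=(\Lambda-T/2-\pi|\lambda|)_+/\pi$. If $r>0$, then $h=T$ on $[\lambda-r,\lambda+r]$. In all cases,
$$r|t|\le r\,h(\lambda),\qquad h(\lambda)/2+\pi r=(\Lambda-\pi|\lambda|)_+ . \tag{7}$$
Let $U=\{\lambda+iy:0\le y\le(1+r(\lambda))/2\}$, and let $\Gamma$ be its upper boundary. Points of $U$ have $y\le\Lambda$.

**Extending the phase.** The function $H$ is entire. We use three facts: $h$ is $2\pi$-Lipschitz, $\int g(s+iy)\,ds=1$, and $|g(s+iy)|=e^{y^2/2}g(s)$. On $U$ they give
$$|H(\lambda+iy)-h(\lambda)|\le2\pi e^{y^2/2}\int_{|s|\ge r}|s|\,g(s)\,ds=2\sqrt{2\pi}\,e^{(y^2-r^2)/2}\le6, \tag{8}$$
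because $(1+r)^2/4-r^2\le\frac13$. Put
$$E(z)=\exp\Big(13iz+i\int_0^zH\Big),\qquad B(z)=\prod_{j=0}^{\lceil\Lambda\rceil}\frac{iy_j-z}{iy_j+z},\qquad\Theta=BE .$$
Then $\Theta=e^{i\theta}$ on $\mathbb R$. On $U$ we have $|B|\le1$, and integrating (8) vertically gives
$$|E(\lambda+iy)|\le e^{-y(h(\lambda)+7)}. \tag{9}$$

**Cancelling the poles.** The zeros of $B$ cancel the poles of $w$ in $U$, including the double pole of $w_{\rm JS}$ at $i/2$. Moreover,
$$|w(z)B(z)|\le Ce^{-\pi|\lambda|}\qquad\text{for } z=\lambda+iy\in U. \tag{10}$$
Indeed, $|\cosh\pi z|^2=\sinh^2\pi\lambda+\cos^2\pi y$. So $|\cosh\pi z|\ge e^{\pi|\lambda|}/3$ for $|\lambda|\ge1$. Also $|\cosh\pi z|\ge2\delta$, where $\delta$ is the distance from $z$ to the nearest $iy_j$ with $1\le j\le\lceil\Lambda\rceil$. The corresponding factor of $B$ has modulus at most $2\delta$. For JS, the factor $j=0$ divided by $1+4z^2$ has modulus $1/(4|z+i/2|^2)\le1$. This proves (10).

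**Bounding the integrand.** Write $1-\cos zt=z^2\int_0^{|t|}(|t|-s)\cos(zs)\,ds$. On $U$, for $0\le s\le|t|$, we have $|\cos zs|\le e^{r|t|/2}\cosh(s/2)$. By (7),
$$|q(z)|\le(1+4|z|^2)\,e^{rh(\lambda)/2}\,q(0).$$
Combine this with (9) and (10), and use (7) and $7/2>\pi$. On $\Gamma$ we obtain
$$|wq\Theta|\le C(1+|z|^2)\,e^{-\max(\Lambda,\,\pi|\lambda|)}\,q(0),\qquad|\Theta|\le e^{-7/2}. \tag{11}$$

**Quadrature error.** For $0<s<1$, the function $wq\,s\Theta/(1+s\Theta)$ is holomorphic near $U$ and decays exponentially in $|\lambda|$. Its integrals over $\mathbb R$ and $\Gamma$ are therefore equal. Since $1-2\operatorname{Re}\frac{u}{1+u}=\frac{1-|u|^2}{|1+u|^2}$, it follows that
$$\int_{\mathbb R}wq-\int_{\mathbb R}wq\,\frac{1-s^2}{|1+se^{i\theta}|^2}=2\operatorname{Re}\int_\Gamma wq\,\frac{s\Theta}{1+s\Theta}\,dz .$$
By (11), the right side has modulus at most $C\Lambda^3e^{-\Lambda}q(0)$.

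In the second integral, change variables to $\theta$. The fraction is the Poisson kernel concentrated at odd multiples of $\pi$, and $wq/\theta'$ is continuous with exponential decay. As $s\uparrow1$, the integral tends to $\sum_{j\in\mathbb Z}\mu_jq(\lambda_j)$. By symmetry, this proves (6) with the sum taken over all $j\ge1$.

**Truncation error.** For $\lambda>\Lambda/\pi$ we have $13\le\theta'\le C\log\Lambda$. The discarded frequencies are thus at least $c/\log\Lambda$ apart. Each contributes at most $C(1+\lambda_j^2)e^{-\pi\lambda_j}q(0)$. Their total is at most $C\Lambda^2(\log\Lambda)e^{-\Lambda}q(0)$, which proves (6).

**Final bound.** We have $\int_0^\infty h=\pi F(\Lambda,T)$. By (8),
$$2M\le\frac{\theta(\Lambda/\pi)}{\pi}+1\le F(\Lambda,T)+\frac{19\Lambda}{\pi^2}+\Lambda+3 .$$
Take $\Lambda=L+4\log L$. For large $L$, the error is at most $\varepsilon$ and $3\Lambda+3\le4L$. Since
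$$\partial_\Lambda F(\Lambda,T)=\min(T,2\Lambda)/\pi^2, \tag{12}$$
we also have $F(\Lambda,T)\le F(L,T)+T_*\log L$. Summing (1) over the $k$ coordinates completes the proof. ∎

### Proof of the Lower Bound in Theorem 1

Let $\phi^\circ(x)$ be the function $\lambda\mapsto x^{1/2+i\lambda}$, in $L_2(w\,d\lambda;\mathbb C)$ viewed as a real Hilbert space. By (2), $\phi^\circ$ is an exact embedding.

**A well-conditioned set of values.**

**Lemma 4.** *For all sufficiently large $\Lambda$ and every $T\in(0,\infty]$, there are $m=2\lfloor F(\Lambda,T)/2\rfloor$ points $x_1,\dots,x_m\in I_T\cap[e^{-\Lambda},e^\Lambda]$, half of them below 1, such that*
$$\Big\|\sum_{a=1}^m b_a\frac{\phi^\circ(x_a)-\phi^\circ(1)}{1+x_a}\Big\|^2\ge c\,\Lambda^{-4}e^{-\Lambda}\|b\|^2\qquad\text{for all }b\in\mathbb R^m .$$

*Proof.* Let $\varrho(u)=(\Lambda-|u|)_+/\pi^2$. Consider the points $u$ with $|u|\le\min(T/2,\Lambda)$ at which $\int_0^u\varrho$ is an integer. There are $m+1\le\Lambda^2$ of them. Label them $u_0=0,u_1,\dots,u_m$, and put $x_a=e^{u_a}$.

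The function $V(s)=\log\coth(|s|/2)=2\sum_{j\text{ odd}}e^{-j|s|}/j$ decreases in $|s|$. Termwise integration gives $\int_{\mathbb R}V=\pi^2/2$ and $\int_{\mathbb R}|s|V(s)\,ds\le\pi^2/2$.

Each gap between consecutive points has $\varrho$-mass 1. Bound $V(u_{a'}-u_a)$ by the $\varrho$-average of $V(\cdot-u_a)$ over the gap adjacent to $u_{a'}$ on the side of $u_a$. Since $\varrho$ is $\pi^{-2}$-Lipschitz,
$$\sum_{a'\ne a}V(u_{a'}-u_a)\le\int V(s)\,\varrho(u_a+s)\,ds\le\frac{\Lambda-|u_a|+1}{2}.$$

For $0\le a,a'\le m$, let $S_{aa'}=\operatorname{sech}\frac{u_a-u_{a'}}2=\frac{2\sqrt{x_ax_{a'}}}{x_a+x_{a'}}$. Cauchy's determinant formula gives $\det S=\prod_{a<a'}\tanh^2\frac{u_a-u_{a'}}2$, and likewise for its principal minors. So $S$ is positive definite, and
$$(S^{-1})_{aa}=\prod_{a'\ne a}\coth^2\frac{u_a-u_{a'}}2\le e^{\Lambda-|u_a|+1}.$$
Let $D$ be diagonal with entries $D_a=\sqrt{x_a}/(1+x_a)\in[\frac12e^{-|u_a|/2},\frac12]$. Then $\operatorname{tr}(DSD)^{-1}\le4(m+1)e^{\Lambda+1}$. Hence the least eigenvalue of $DSD$ is at least $c\Lambda^{-2}e^{-\Lambda}$.

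For a suitable real $b_0$, the vector in the lemma is the function $P(\lambda)=\sum_{a=0}^mb_aD_ae^{i\lambda u_a}$. Put $\bar b=(b_0,b)$. Since $\int_0^\infty w_{\chi^2}(\lambda)\cos(\lambda u)\,d\lambda=\operatorname{sech}(u/2)$,
$$\int_0^\infty|P|^2w_{\chi^2}=\bar b^{\mathsf T}DSD\,\bar b\ge c\Lambda^{-2}e^{-\Lambda}\|\bar b\|^2 .$$
The range $\lambda>\Lambda$ contributes at most $C\Lambda^2e^{-\pi\Lambda}\|\bar b\|^2$, which is less than half of this for large $\Lambda$. On $[0,\Lambda]$, both weights are at least $w_{\chi^2}/(2+8\Lambda^2)$. The lemma follows. ∎

**Linearizing an arbitrary embedding.**

**Lemma 5.** *Let $\gamma$ be standard Gaussian in $\mathbb R^N$. Let $f$ and $f^\circ$ be measurable functions on $\mathbb R^N$ with finitely many values, in $\mathbb R^n$ and in a real Hilbert space respectively. Suppose that, for some $A,\beta>0$ and $0<\varepsilon\le\frac12$:*

1. *$\mathbb E\|f(\gamma)\|^2+\mathbb E\|f^\circ(\gamma)\|^2\le A$.*
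2. *For every coupling $(\gamma,\gamma')$ of two standard Gaussians,*
$$\big|\mathbb E\langle f(\gamma),f(\gamma')\rangle-\mathbb E\langle f^\circ(\gamma),f^\circ(\gamma')\rangle\big|\le\varepsilon A.$$
3. *For all $b\in\mathbb R^N$, $\|\mathbb E[\langle b,\gamma\rangle f^\circ(\gamma)]\|^2\ge\beta\|b\|^2$.*

*Then $n\ge N-4A\varepsilon\lceil\log_2(1/\varepsilon)\rceil/\beta$.*

*Proof.* Assume $n<N$. The linear map $b\mapsto\mathbb E[\langle b,\gamma\rangle f(\gamma)]$ takes values in $\mathbb R^n$. After a rotation, it vanishes on the first $N-n$ basis vectors.

Couple $\gamma$ and $\gamma'$ so that the coordinate pairs are independent and jointly Gaussian, with correlation $\tau\in[-1,1]$ in the first $N-n$ pairs and 0 in the rest. Expand $f$ and $f^\circ$ in orthonormal Hermite polynomials. The difference in condition 2 becomes
$$\sum_\nu\tau^{|\nu|}\big(\|\hat f_\nu\|^2-\|\hat f^\circ_\nu\|^2\big)=\sum_{j\ge0}a_j\tau^j,$$
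where $\nu$ runs over multi-indices supported on the first $N-n$ coordinates. Condition 1 gives $\sum|a_j|\le A$. The first-order coefficients of $f$ in this sum vanish, so condition 3 gives $|a_1|\ge(N-n)\beta$.

Truncate the series at degree $K=\lceil\log_2(1/\varepsilon)\rceil$. On $[-\frac12,\frac12]$, the resulting polynomial is bounded by $\varepsilon A+2^{-K}A\le2\varepsilon A$. By Bernstein's inequality, a polynomial of degree $K$ bounded by 1 on this interval has derivative at most $2K$ in modulus at 0. Hence $|a_1|\le4K\varepsilon A$. ∎

**Random inputs.** Take distinct values $x_0,x_1,\dots,x_m$, and positive numbers $\alpha_1,\dots,\alpha_m$ with sum at most $\frac14$. Choose $t_a>0$ so that a standard normal exceeds $t_a$ with probability $\alpha_a$. Let $\gamma=(\gamma_{ia})$ be standard Gaussian in $\mathbb R^{km}$. For $1\le i\le k$, set
$$X_i=x_a\quad\text{if }\gamma_{ia}>t_a\text{ and }|\gamma_{ia'}|\le t_{a'}\text{ for all }a'\ne a,$$
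and set $X_i=x_0$ if there is no such $a$.

The $X_i$ are independent, and $\Pr(X_i=x_a)\le\alpha_a$ for $a\ge1$. The event $\{X_i=x_a\}$ is unchanged when any Gaussian coordinate other than $\gamma_{ia}$ changes sign. It is therefore uncorrelated with each of those coordinates. On the other hand,
$$\xi_a:=\mathbb E[\gamma_{ia}\mathbf 1\{X_i=x_a\}]\ge\sqrt{2/\pi}\;\alpha_a\prod_{a'\ne a}(1-2\alpha_{a'})\ge\alpha_a/3 .$$

Let $\Phi$ have relative error $\varepsilon\le\frac12$ on $\{x_0,\dots,x_m\}^k$, and define
$$f=\Phi(X)-\Phi(x_0,\dots,x_0),\qquad f^\circ=\big(\phi^\circ(X_i)-\phi^\circ(x_0)\big)_{i=1}^k .$$
Then
$$\big\|\mathbb E[\langle b,\gamma\rangle f^\circ]\big\|^2=\sum_{i=1}^k\Big\|\sum_{a=1}^m b_{ia}\xi_a\big(\phi^\circ(x_a)-\phi^\circ(x_0)\big)\Big\|^2. \tag{13}$$

Suppose that
$$\sum_a\alpha_a\kappa(x_a,x_0)\le\tfrac14. \tag{14}$$
Then $\mathbb E\|f^\circ\|^2\le k/4$ and $\mathbb E\|f\|^2\le k/2$. By polarization and (1),
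$$\big|\langle f(\gamma),f(\gamma')\rangle-\langle f^\circ(\gamma),f^\circ(\gamma')\rangle\big|\le\tfrac32\varepsilon\big(\|f^\circ(\gamma)\|^2+\|f^\circ(\gamma')\|^2\big).$$
So conditions 1 and 2 of Lemma 5 hold with $A=k$.

**Final bound.** Use the points of Lemma 4 with $\Lambda=L-10\log L$, and take $x_0=1$. We will show $n\ge k(m-1)$, so we may assume $m>0$. Set $\alpha_a=1/(4m(1+x_a))$. Since $\kappa(x,1)\le1+x$, condition (14) holds.

We have $\xi_a(1+x_a)\ge1/(12m)$. By (13) and Lemma 4, condition 3 holds with
$$\beta=c\Lambda^{-8}e^{-\Lambda}\ge cL^2\varepsilon .$$
Lemma 5 gives $n\ge km-Ck/L\ge k(m-1)$ for large $L$. Finally, by (12),
$$m-1\ge F(\Lambda,T)-3\ge F(L,T)-2T_*\log L-3 . \qquad∎$$

### Proof of Theorem 2

The upper bounds follow from Theorem 1, since $\Delta_k\subset I_\infty^k$ and $d^2\le2$ on $\Delta_k$. For the lower bounds, put $k'=k-1$ and $T=\infty$. For $x\in\mathbb R_+^{k'}$ with $s\|x\|_1\le1$, let $p_s(x)=(sx,\,1-s\|x\|_1)\in\Delta_k$.

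**Relative error.** The preceding proof uses only a finite set of inputs. On any finite set, $d^2(p_s(x),p_s(y))=s\,d^2(x,y)+O(s^2)$ as $s\to0$. If $\Phi$ has relative error $\varepsilon$ on $\Delta_k$, then $s^{-1/2}\Phi\circ p_s$ has relative error $2\varepsilon$ on that set for small $s$. Apply the preceding proof with $k'$ and $2\varepsilon$.

**Additive error.** Take $s=1/(4k')$, and keep $\Lambda$, $x_a$ and $\alpha_a$ as above. If $k'\ge1/\varepsilon$, build $X\in\mathbb R_+^{k'}$ from all $m'=m$ points. Otherwise use only the $m'=m/2$ points below 1.

Call $X$ *good* if $\|X\|_1\le4k'$. In the second case it is always good. In the first, $0\le X_i\le e^\Lambda$ and $\mathbb EX_i\le\frac54$, so $\mathbb E\exp(e^{-\Lambda}X_i)\le\exp(3e^{-\Lambda})$. Markov's inequality gives
$$\Pr(X\text{ is not good})\le\exp(-k'e^{-\Lambda})\le\exp(-L^{10}).$$

For good $X$, set $f=s^{-1/2}\big(\Phi(p_s(X))-\Phi(p_s(1,\dots,1))\big)$, and append to $f^\circ$ the component
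$$s^{-1/2}\big(\phi^\circ(1-s\|X\|_1)-\phi^\circ(3/4)\big).$$
For other $X$, set $f$ and the appended component to zero.

Both second moments are at most $Ck'$. When two inputs are both good, homogeneity and polarization show that their inner products under $f$ and $f^\circ$ differ by at most $3\varepsilon/(2s)=6\varepsilon k'$. Otherwise they differ by at most $\sup\|f^\circ\|^2\le Ck'e^\Lambda$, and this case has probability at most $2\exp(-L^{10})$. Conditions 1 and 2 of Lemma 5 therefore hold with $A=Ck'$.

Appending a component can only increase the norm in condition 3, so that condition holds with $\beta=cL^2\varepsilon$. Lemma 5 gives $n\ge k'(m'-1)$. Since $m\ge L^2/\pi^2-CL\log L$, both claims follow. ∎

### Proof of Theorem 3

**Setup.** Let $I\ne I'$ be dyadic intervals with $|I'|=2^j|I|$ and $j\ge0$. Suppose $I'$ lies $r\ge0$ positions from the dyadic interval of length $|I'|$ that contains $I$. Define
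$$\omega(I,I')=2^{j/4}(1+r).$$
This is symmetric when $j=0$. For fixed $I$, the number of $I'$ with $\omega(I,I')\le s$ is at most $\sum_{j\ge0}2s\,2^{-j/4}\le13s$.

**Choosing the vectors.** We claim that for every $n\ge1$ there are unit vectors $v_I\in\mathbb R^n$ such that all these pairs satisfy
$$\langle v_I,v_{I'}\rangle=0\ \text{ if }\omega\le n/26,\qquad|\langle v_I,v_{I'}\rangle|\le C\sqrt\omega/n\ \text{ otherwise}. \tag{15}$$
The conditions are closed and a product of spheres is compact. It therefore suffices to treat finitely many intervals. We choose their vectors one at a time, in order of nonincreasing length.

When we reach $I$, at most $n/2$ earlier vectors require exact orthogonality. Let $G$ be standard Gaussian in their orthogonal complement, which has dimension $n'\ge n/2$. For each remaining earlier $I'$, consider the event
$$|\langle G,v_{I'}\rangle|\le C_1\sqrt{\omega(I,I')/n}.$$
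It fails with probability at most $2\exp(-C_1^2\omega/(2n))$. For each $l\ge1$, at most $(l+1)n/2$ intervals have $ln/26<\omega\le(l+1)n/26$. For a large absolute constant $C_1$, each failure probability is thus at most $\frac12$, and their sum is at most
$$n\sum_{l\ge1}(l+1)e^{-C_1^2l/52}\le n/100 .$$

Šidák's (1967) inequality states that $\Pr(|Z_i|\le t_i\text{ for all }i)\ge\prod_i\Pr(|Z_i|\le t_i)$ for any centered Gaussian vector $Z$. All our events therefore hold together with probability at least $e^{-n/50}$. The chi-squared Chernoff bound gives
$$\Pr(\|G\|^2\le n'/4)\le(e^{3/4}/4)^{n'/2}\le e^{-n/7}.$$
So some $G$ satisfies all the events and has $\|G\|^2\ge n/8$. Taking $v_I=G/\|G\|$ proves (15).

**Embedding error.** Let $J=[x,y]$ with $x<y$, and put $c_I=\langle\mathbf 1_J,e_I\rangle/\sqrt{|J|}$. Then $\sum c_I^2=1$. A coefficient is nonzero only if $I$ contains an endpoint of $J$ in its interior. Hence at most two are nonzero at each scale, and
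$$|c_I|\le\min\big\{\sqrt{|I|/|J|},\ \sqrt{|J|/|I|}\big\}.$$
In particular, (5) converges absolutely, and
$$\frac{\|\phi(y)-\phi(x)\|^2}{y-x}-1=\sum_{I\ne I'}c_Ic_{I'}\langle v_I,v_{I'}\rangle .$$

By symmetry, consider the pairs with $|I'|=2^j|I|$ and $j\ge0$. Put $z=|J|/|I'|$, which runs over a geometric progression of ratio 2. Each $(j,z)$ gives at most four nonzero terms, and they have $\omega\le2^{j/4}(2+z)$. Fix $j$.

*Terms with $z\ge1$.* Here $|c_Ic_{I'}|\le2^{-j/2}/z$. By (15), a term vanishes unless $2^{j/4}z>n/78$. The total is at most
$$\frac Cn\,2^{-3j/8}\sum_{z>2^{-j/4}n/78}z^{-1/2}\le C\,2^{-j/4}n^{-3/2}.$$

*Terms with $z<1$.* Here $|c_Ic_{I'}|\le\min\{2^{-j/2},\,2^{j/2}z\}$, and these bounds sum to at most $C(j+1)2^{-j/2}$. The terms vanish unless $2^{j/4}>n/78$. In that case their total is at most
$$\frac Cn\,(j+1)\,2^{-3j/8}\le C(j+1)\,2^{-j/4}n^{-3/2}.$$

Summing over $j$ gives relative error $Cn^{-3/2}$. Applying $\phi$ to each coordinate proves the upper bound.

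**First lower bound.** By translation and scaling, we may assume that $\Phi$ has relative error $\varepsilon$ on $[0,1]^k$. It is then continuous and injective, so $n\ge k$ by invariance of domain. Put $m=\lceil2n/k\rceil\le3n/k$.

Divide each of the $k$ coordinate edges at the origin into $m$ equal segments. Let $Q$ be the Gram matrix of the $km$ increments of $\sqrt m\,\Phi$ over these segments. For an exact embedding, $Q$ would be the identity. Polarization expresses each entry through four squared distances, whose exact values are at most 2. So every entry of $Q-\mathrm{Id}$ has modulus at most $4m\varepsilon$.

Since $\operatorname{rank}Q\le n\le km/2$,
$$km/2\le\|Q-\mathrm{Id}\|_F^2\le(km)^2(4m\varepsilon)^2 .$$
Thus $1\le32km^3\varepsilon^2\le864\,n^3\varepsilon^2/k^2$, and $n\ge(k/\varepsilon)^{2/3}/10$.

**Second lower bound.** For any $m\ge1$, use the random inputs from the proof of Theorem 1 with $\phi^\circ(x)=\mathbf 1_{[0,x]}$, $x_a=a/m$ and $\alpha_a=1/(4m)$. Condition (14) holds. Each $b_a$ is a difference of consecutive tail sums of $b$, so
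$$\Big\|\sum_{a=1}^mb_a\mathbf 1_{[0,a/m]}\Big\|^2\ge\frac{\|b\|^2}{4m}.$$
By (13), Lemma 5 applies with $\beta=1/(576m^3)$ and gives $n\ge km-Ck\varepsilon Lm^3$.

Take $m=\lfloor(2C\varepsilon L)^{-1/2}\rfloor$. If $m\ge1$, then $n\ge km/2$. If $m=0$, use $n\ge k$. In both cases $n\ge ck(\varepsilon L)^{-1/2}$. ∎
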